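# Exact sign alternation for the eigenvalues of flipped symmetric and triangular Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be a real Toeplitz matrix and $Y_n$ the flip matrix. If $T_n$ is symmetric, its eigenvalues can be listed so that those of $Y_nT_n$ are $(-1)^{j+1}\lambda_j(T_n)$. If $T_n$ is lower triangular with unit diagonal, the same holds with singular values. We ask when this list is the strictly decreasing one for every $n$, and we answer the question in both classes without any assumption on the entries. In the symmetric class, the entries must be the Fourier coefficients of a nonconstant even function which is nonincreasing on $[0,\pi]$, up to a nonnegative mass at $0$ and a nonpositive mass at $\pi$. In the triangular class, the generating series must be meromorphic in the unit disc, with modulus nonincreasing along every upper semicircle centred at the origin, and must not be rational with constant modulus on the unit circle. Both conditions are also sufficient. The proofs show that certain products of eigenvectors are orthogonal polynomials in two variables. As consequences, Landau's regular Toeplitz matrices form a convex cone, and the Edrei–Thoma theorem is recovered. For symmetric $L^1$ symbols $f$ (triangular $H^2$ symbols $f$), a positive proportion of the signs are wrong unless $f$ (respectively $|f|$) is nonincreasing.

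## 1 Introduction

Multiplication by the flip matrix

$$Y_n=[\delta_{i+j,\,n-1}]_{i,j=0}^{n-1}$$

turns a real Toeplitz matrix $T_n(f)$ into the symmetric matrix $H_n(f)=Y_nT_n(f)$, to which MINRES can be applied [14]. The eigenvalues of $H_n(f)$ are asymptotically distributed as $\pm|f|$ [8, 13]. Barbarino, Ekström, Serra-Capizzano and Vassalos [3] refined this picture; see also [4]. For real even $f$ they combine the relation

$$\lambda_j(H_n(f))=(-1)^{j+1}\lambda_j(T_n(f)),$$

valid in a suitable ordering, with samplings of $f$ on asymptotically uniform grids. They conjecture a similar relation with singular values in the non-symmetric case, and they verify it for $f(\theta)=1\pm e^{\mathrm i\theta}$.

In [3] the symbol is known, and the signs are used to choose the ordering. Here we ask what the signs say about the matrix: *which infinite Toeplitz matrices have alternating signs, in the strictly decreasing ordering, in all their sections?* We do not assume that a symbol exists.

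Two sufficient conditions are classical. Trench [17, 18] proved that a nonconstant even symbol which is monotone on $[0,\pi]$ gives simple eigenvalues, with interlaced even and odd spectra. Symmetric matrices whose leading sections all alternate are the *regular* matrices used by Landau [12] to solve the inverse eigenvalue problem. In the non-symmetric case, alternation follows from total positivity by the theory of Gantmacher and Krein [9], as in Holtz's work on anti-bidiagonal matrices [11].

We give necessary and sufficient conditions for symmetric matrices (Theorem 5) and for lower triangular matrices with unit diagonal (Theorem 6). The first result contains the converse of Trench's theorem for all integrable symbols. The second goes well beyond total positivity, and it gives the relation conjectured in [3] for outer symbols with continuous, strictly monotone modulus. Both rest on an orthogonality relation (Theorem 3), which turns alternation up to a given order into the positivity of one quadratic form. The inertia of this form also links the signs to Kendall's rank correlation between the symbol and $\cos\theta$ (Theorem 7). Matrices which are neither symmetric nor triangular are not treated.

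The paper is organized as follows. Section 2 fixes the notation and collects the tools. Section 3 contains the main results, Section 4 gives examples, and Section 5 contains conclusions and open problems.

## 2 Notation and Basic Notions

Subsection 2.1 introduces the two classes of matrices, Subsection 2.2 defines alternation, and Subsection 2.3 contains the auxiliary results.

### 2.1 Toeplitz and Flipped Toeplitz Matrices

Given real numbers $t_k$, $k\in\mathbb Z$, let $T_n=[t_{i-j}]_{i,j=0}^{n-1}$ and $H_n=Y_nT_n$. We consider two classes:

- **(S)** $t_{-k}=t_k$ for all $k$;
- **(L)** $t_k=0$ for $k<0$, and $t_0=1$.

In (L), any positive diagonal can be reduced to $1$ by scaling. In both classes we put $F(z)=\sum_{k\ge0}t_kz^k$, a formal power series.

A vector $p\in\mathbb R^m$ is identified with the polynomial $p(z)=\sum_{k<m}p_kz^k$, and $p^*=Y_mp=z^{m-1}p(1/z)$. The open unit disc is $\mathbb D$, and its open upper half is $\mathbb D_+$.

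### 2.2 Levels, Signs, and Alternation

An *eigentriple* $(p,\varepsilon,s)$ of order $m$ consists of a unit vector $p\in\mathbb R^m$, a *sign* $\varepsilon=\pm1$ and a real *level* $s$ such that $H_mp=\varepsilon sp$. We require in addition that $p^*=\varepsilon p$ in (S), and that $s>0$ in (L).

Thus the levels are the eigenvalues of $T_m$ in (S) and its singular values in (L). For each $m$ we fix $m$ eigentriples with orthonormal vectors; in (S) this is possible because $T_m$ commutes with $Y_m$ [5]. Their levels are $s_1^{(m)}\ge\dots\ge s_m^{(m)}$ and their signs are $\varepsilon_j^{(m)}$. We put $S_m(j)=\sum_{i\le j}\varepsilon_i^{(m)}$, an empty sum being $0$.

**Definition 1.** The pair $(m,j)$ is *right* if $s_j^{(m)}$ is a simple level of order $m$ and $\varepsilon_j^{(m)}=(-1)^{j+1}$. Otherwise it is *wrong*. The order $m$ is *alternating* if all the pairs $(m,j)$, $1\le j\le m$, are right.

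Cauchy's interlacing theorem, applied to $T_m$ in (S) and to $T_mT_m^{\mathsf T}$ in (L), gives

$$s_j^{(m+1)}\ge s_j^{(m)}\ge s_{j+1}^{(m+1)}.\tag{1}$$

Moreover,

$$S_m(m)=\operatorname{tr}Y_m=m\bmod 2.\tag{2}$$

This is clear in (S). In (L) it holds because $Y_m(I+\tau(T_m-I))$ is symmetric and invertible for all $\tau\in[0,1]$.

For an eigentriple of order $m$ define

$$r(p)=\sum_{k=0}^{m-1}t_{m-k}\,p_k,\qquad r'(p)=\sum_{k=0}^{m-1}t_{-1-k}\,p_k,\qquad \omega(p)=r(p)\,p_{m-1}.$$

We write $\omega_j^{(m)}$ for the value of $\omega$ on the $j$th fixed eigentriple. The definitions give

$$p_0=\varepsilon p_{m-1},\quad r'=\varepsilon r\quad\text{in (S)};\qquad p_0=\varepsilon s\,p_{m-1},\quad r'=0\quad\text{in (L)}.\tag{3}$$

Since $r(p)$ is the scalar product of $p$ with $(t_m,\dots,t_1)$, Parseval's identity and (3) yield

$$t_1=\sum_j\omega_j^{(m)},\qquad t_m=\sum_j\varepsilon_j^{(m)}\omega_j^{(m)}\ \text{ in (S)},\qquad t_m=\sum_j\varepsilon_j^{(m)}s_j^{(m)}\omega_j^{(m)}\ \text{ in (L)}.\tag{4}$$

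### 2.3 Auxiliary Results

We first relate the signs to the numbers $\omega$. In class (S), parts (a) and (b) below are essentially due to Delsarte and Genin [6]. For $\eta=\pm1$, let $\kappa_m^\eta(s)$ be the number of indices $j$ with $s_j^{(m)}>s$ and $\varepsilon_j^{(m)}=\eta$. There are no levels of order $0$.

**Lemma 1.** *Let $(p,\varepsilon,s)$ be an eigentriple of order $m$.*

*(a) If $r(p)=0$, then $s$ is a multiple level of order $m+1$. If $p_{m-1}=0$, then $s$ is a multiple level of order $m-1$.*

*(b) If $(v,\eta,s)$ is an eigentriple of order $m+1$, then $r(p)v_m=0$. In particular, no number is a simple level of two consecutive orders.*

*(c) If $\omega(p)\ne0$, then $s$ has the same multiplicity at the orders $m-1$ and $m+1$. Moreover, $\kappa_{m+1}^\eta(s)-\kappa_{m-1}^\eta(s)$ equals $1$ if $\eta\varepsilon\omega(p)>0$, and $0$ otherwise.*

**Proof.** The Toeplitz structure gives $H_{m+1}p=\varepsilon szp+r$ and $H_{m+1}(zp)=\varepsilon sp+r'z^m$. Put $B_\eta=\eta H_{m+1}-sI$ and $q_\eta=(1+\eta\varepsilon z)p$. Then

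$$B_\eta q_\eta=\eta r+\varepsilon r'z^m,\tag{5}$$

and in (S) we also have $Y_{m+1}q_\eta=\eta q_\eta$.

(a) If $r=0$, then $r'=0$, so $q_1$ and $q_{-1}$ give two independent eigentriples with level $s$.

If $p_{m-1}=0$, then $p_0=0$ by (3). Thus $m\ge3$ and $p=z\hat p$ with $\hat p\in\mathbb R^{m-2}$. We have

$$r'(\hat p)+zT_{m-2}\hat p+r(\hat p)z^{m-1}=T_mp=\varepsilon sz\hat p^{\,*}.$$

Hence $(\hat p,\varepsilon,s)$ is an eigentriple with $r(\hat p)=0$, and the first assertion applies.

(b) Take the scalar product of (5) with $v\in\ker B_\eta$. By (3), this gives $2rv_m=0$ in (S) and $srv_m=0$ in (L). The last assertion follows from (a).

(c) On $V=z\mathbb R^{m-1}$, the quadratic form of $B_\eta$ is that of $\eta H_{m-1}-sI$. By (5), $q_\eta$ is $B_\eta$-orthogonal to $V$. Furthermore, $\langle B_\eta q_\eta,q_\eta\rangle$ equals $2\eta\varepsilon\omega$ in (S) and $s\eta\varepsilon\omega$ in (L). Note that $q_\eta(0)=p_0\ne0$.

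In (S), the space $\ker(Y_{m+1}-\eta I)$ is the direct sum of its intersection with $V$ and of $\mathbb Rq_\eta$. On this space $B_\eta=T_{m+1}-sI$.

In (L), we have $B_\eta z^m=\eta-sz^m$. Hence $\mathbb R^{m+1}=V\oplus\mathbb Rq_\eta\oplus\mathbb Rz^m$ is a $B_\eta$-orthogonal decomposition, and the form is negative on the last summand.

In both cases the claim follows from Sylvester's law of inertia. $\square$

Suppose that $s_j^{(m)}$ is a level of neither order $m-1$ nor order $m+1$. Then $\omega_j^{(m)}\ne0$ by (a). By (1), exactly $j$ levels of order $m+1$ and $j-1$ levels of order $m-1$ exceed $s_j^{(m)}$. Therefore (c) gives

$$\operatorname{sgn}\omega_j^{(m)}=\varepsilon_j^{(m)}\bigl(S_{m+1}(j)-S_{m-1}(j-1)\bigr).\tag{6}$$

**Lemma 2.** *The orders $1,\dots,n$ are all alternating if and only if $\omega(p)>0$ for every eigentriple of order less than $n$.*

**Proof.** Either condition implies $\omega(p)\ne0$ at all orders $m<n$; for the first condition, use Lemma 1(a). By Lemma 1(b), a level of order $m<n$ is then not a level of order $m-1$. By Lemma 1(c), it is not a level of order $m+1$ either. So (1) is strict and (6) holds for all $m<n$.

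If the orders are alternating, the right-hand side of (6) is $1$.

Conversely, suppose that all the numbers $\omega$ are positive. The levels are simple by strict interlacing, and the order $1$ is alternating. If the orders up to $m<n$ are alternating, (6) gives

$$S_{m+1}(j)=S_{m-1}(j-1)+(-1)^{j+1}=j\bmod2,\qquad j\le m.$$

Together with (2), this shows that the order $m+1$ is alternating. $\square$

The next lemma is a variant of Szegő's distribution theorem. We write $\int\cdot\,d\mu$ for the mean over $(\alpha,\beta)\in[-\pi,\pi]^2$, and we put $J_n=\{(d,e)\in\mathbb Z^2:d,e\ge1,\ d+e<n\}$.

**Lemma 3.** *Let $W\in L^1(\mu)$ be real and even in each variable. Let $\phi_{d,e}$ denote either the system $2\cos d\beta\cos e\alpha$ or the system $\sqrt2\,e^{-\mathrm id\beta}\cos e\alpha$, and put*

$$\mathcal G_n(W)=\Bigl[\int W\phi_i\overline{\phi_j}\,d\mu\Bigr]_{i,j\in J_n}.$$

*Let $\mathcal E_n$ be Hermitian with trace norm $o(n^2)$. Then the proportions of positive and of negative eigenvalues of $\mathcal G_n(W)+\mathcal E_n$ have lower limits at least $\mu\{W>0\}$ and $\mu\{W<0\}$, respectively.*

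**Proof.** It suffices to show that the empirical eigenvalue distribution converges weakly to the distribution of $W$.

If $W$ is a trigonometric polynomial, then $\|\mathcal G_n(W)\|\le\|W\|_\infty$. Apart from $O(n)$ rows near the boundary of $J_n$, the matrix acts as convolution with the finitely many Fourier coefficients of $W$. Hence $|J_n|^{-1}\operatorname{tr}\mathcal G_n(W)^k\to\int W^kd\mu$ for every $k$.

For general $W$, splitting into positive and negative parts shows that the trace norm of $\mathcal G_n(W)$ is at most $4|J_n|\,\|W\|_{L^1(\mu)}$. The $\ell^1$ distance between the ordered spectra of two Hermitian matrices is at most the trace norm of their difference. We may therefore approximate $W$ in $L^1$ and discard $\mathcal E_n$. $\square$

We also need two classical results.

**Theorem 1** (Hamburger, Nevanlinna; see [2]). *Let $\Phi(x)=\sum_{k\ge0}m_kx^{-k-1}$ have real coefficients and converge for large $|x|$. The following are equivalent:*

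1. *all the matrices $[m_{i+j}]_{i,j=0}^N$ are positive semidefinite;*
2. *$\Phi$ extends analytically to the lower half-plane with $\operatorname{Im}\Phi\ge0$;*
3. *$\Phi(x)=\int(x-\xi)^{-1}d\nu(\xi)$ for a finite nonnegative measure $\nu$ with compact support in $\mathbb R$.*

*The measure vanishes on every open interval across which this integral continues analytically.*

**Theorem 2** (Gantmacher–Krein [9]). *Let $A$ be real and invertible, and suppose that for each $k$ all its nonzero minors of order $k$ have the same sign $\sigma_k$. Put $\sigma_0=1$. If the entries of $A^2$ adjacent to the diagonal are positive, then the eigenvalues of $A$ are real and have distinct moduli. The $k$th largest in modulus has sign $\sigma_k\sigma_{k-1}$.*

## 3 Sign Structure of Flipped Toeplitz Matrices

We begin with an algebraic study common to both classes. Subsection 3.1 then treats class (S), Subsection 3.2 treats class (L), and Subsection 3.3 counts the wrong pairs for non-monotone symbols.

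Let $\zeta,u$ be indeterminates, and put

$$z=\zeta u,\qquad w=\zeta/u,\qquad x=\zeta+\zeta^{-1},\qquad y=u+u^{-1},$$

$$\Delta=(\zeta-\zeta^{-1})(u-u^{-1})=z+z^{-1}-w-w^{-1}.$$

The trigonometric form of this substitution is used in [19] to construct orthogonal polynomials on the square.

We work with formal Laurent series in $\zeta$ having finitely many negative powers, whose coefficients are Laurent polynomials in $u$. The coefficient of $\zeta^0u^0=z^0w^0$ is denoted by $\operatorname{CT}$. A Laurent polynomial $C$ is *balanced* if it is invariant under $\zeta\mapsto1/\zeta$. In that case $\operatorname{CT}[\Delta C]=0$.

Let $D=1$ in (S) and $D=\frac12(F(z)+F(w))$ in (L). For real polynomials $A(x,y)$ define

$$K=\frac{F(z)-F(w)}{D},\qquad \mathcal M(A)=\tfrac12\operatorname{CT}[\Delta KA].$$

Let $\Pi_k$ be the space of real polynomials in $x,y$ of total degree at most $k$. With $p\in\mathbb R^m$ we associate

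$$A_p=\zeta^{1-m}\,\frac{p(z)p^*(w)+p^*(z)p(w)}2=\frac12\sum_{a,b}p_ap_b\,\zeta^{a-b}\bigl(u^{a+b-m+1}+u^{m-1-a-b}\bigr).$$

This expression is invariant under $\zeta\mapsto1/\zeta$ and under $u\mapsto1/u$, and $|a-b|+|a+b-m+1|\le m-1$. Hence $A_p\in\Pi_{m-1}$. Setting $u=1$ shows that $A_p\ne0$ when $p\neq0$.

**Theorem 3.** *In either class, let $p$ and $q$ be the vectors of eigentriples of orders $m$ and $m'$. Then*

$$\mathcal M(A_pA_q)=\begin{cases}0,&m\ne m',\\ r(p)\,q_{m-1}\,\langle p,q\rangle,&m=m'.\end{cases}$$

*In particular $\mathcal M(A_p^2)=\omega(p)$, and the polynomials attached to the fixed eigentriples of all orders are mutually orthogonal with respect to $\mathcal M$.*

**Proof.** Let $(p,\varepsilon,s)$ be the first eigentriple. Write $Fp=G+R$, where $G\in\mathbb R^m$ and $R(z)=r(p)z^m+O(z^{m+1})$. We claim that

$$KA_p=C+E,\qquad E=\zeta^{1-m}\,\frac{R(z)p^*(w)-p^*(z)R(w)}{D},\tag{7}$$

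with $C$ balanced. We use the fact that, for $a,b\in\mathbb R^m$, the map $\zeta\mapsto1/\zeta$ sends $\zeta^{1-m}a(z)b(w)$ to $\zeta^{1-m}b^*(z)a^*(w)$.

*Class (S).* Since $p^*=\varepsilon p$, identity (7) holds with

$$C=\varepsilon\zeta^{1-m}\bigl(G(z)p(w)-p(z)G(w)\bigr).$$

Here $G=\Lambda p$, where $\Lambda$ is the lower triangular part of $T_m$, including the diagonal. From $Y_m\Lambda Y_m=\Lambda^{\mathsf T}$ and $\Lambda+\Lambda^{\mathsf T}=T_m+t_0I$ we get $G^*=\varepsilon((s+t_0)p-G)$. Hence $C$ is balanced.

*Class (L).* Here $G=\varepsilon sp^*$. The Laurent polynomials $\Psi=\zeta^{1-m}p(z)p^*(w)$ and $\Psi'=\zeta^{1-m}p^*(z)p(w)$ are balanced, and

$$DE=F(z)\Psi-F(w)\Psi'=D\,(KA_p+\Psi-\Psi').$$

So (7) holds with $C=\Psi'-\Psi$.

We may assume $m'\le m$. The term $C$ does not contribute to $\mathcal M(A_pA_q)$. The two terms of $E$ contribute equally, by the symmetry $u\mapsto1/u$. Therefore

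$$\mathcal M(A_pA_q)=\operatorname{CT}\Bigl[\zeta^{2-m-m'}\,\Delta\,R(z)p^*(w)\,\frac{q(z)q^*(w)+q^*(z)q(w)}{2D}\Bigr].$$

If $m-m'$ is odd, only monomials $\zeta^du^e$ with $d+e$ odd occur, and the result is $0$.

If $m'=m-2k$, then $\zeta^{2-m-m'}=(zw)^{1-m+k}$, so every power of $z$ that occurs is at least $k$. The result is again $0$ when $k\ge1$. When $k=0$, it is $r(p)$ times the coefficient of $w^{m-1}$ in

$$p^*(w)\,\frac{q_0q^*(w)+q_{m-1}q(w)}{2D|_{z=0}}.$$

By (3), $q_0q^*=q_{m-1}q$ in (S), and $q_0q^*\equiv q_{m-1}Fq\pmod{w^m}$ in (L). In both cases the fraction equals $q_{m-1}q(w)$ modulo $w^m$. The coefficient of $w^{m-1}$ in $p^*q$ is $\langle p,q\rangle$, which completes the proof. $\square$

**Theorem 4.** *Let $n\ge2$. In either class, the orders $1,\dots,n$ are all alternating if and only if $\mathcal M(A^2)>0$ for every nonzero $A\in\Pi_{n-2}$.*

**Proof.** If the form is positive definite, then $\omega(p)=\mathcal M(A_p^2)>0$ at all orders less than $n$, and Lemma 2 applies.

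Conversely, suppose that the orders are alternating. By Lemma 2 and Theorem 3, the fixed eigentriples of order less than $n$ give $n(n-1)/2$ orthogonal elements of $\Pi_{n-2}$ on which the form is positive. They are linearly independent, and their number is $\dim\Pi_{n-2}$. $\square$

To use all orders at once, we decompose $\mathcal M$ into functionals of one variable. Since $K$ changes sign under $u\mapsto1/u$, we can write

$$K=(u-u^{-1})\,\Gamma(\zeta,y),$$

where $\Gamma$ is a power series in $\zeta$ without constant term, whose coefficients are real polynomials in $y$. For a polynomial $a(x)$, let $\mathcal M_y(a)$ be the coefficient of $\zeta^0$ in $(\zeta^{-1}-\zeta)\Gamma(\zeta,y)a(x)$. Taking $u=e^{\mathrm i\alpha}$ gives

$$\mathcal M(A)=\frac2\pi\int_0^\pi\mathcal M_y\bigl(A(\cdot,y)\bigr)\sin^2\alpha\,d\alpha,\qquad y=2\cos\alpha.\tag{8}$$

Suppose that all orders are alternating. Apply Theorem 4 to $A=a(x)b(y)$ and let $b$ vary. Since $\mathcal M_y(a^2)$ is a polynomial in $y$, the Weierstrass theorem gives, for every $y\in[-2,2]$,

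$$\mathcal M_y(a^2)\ge0\quad\text{for all real polynomials }a.\tag{9}$$

Now fix $y$, and suppose only that $\Gamma(\cdot,y)$ converges near $0$. A change of variable in the residue shows that $\Gamma(\zeta,y)=\sum_k\mathcal M_y(x^k)x^{-k-1}$ for small $\zeta$. The map $\zeta\mapsto x$ takes $\mathbb D_+$ conformally onto the lower half-plane. By Theorem 1, condition (9) is therefore equivalent to

$$\Gamma(\cdot,y)\text{ extends analytically to }\mathbb D_+\text{ with }\operatorname{Im}\Gamma\ge0.\tag{10}$$

### 3.1 Real Symmetric Case

Let $\chi_k(x)=(\zeta^k-\zeta^{-k})/(\zeta-\zeta^{-1})$, a polynomial of degree $k-1$. In class (S) we have $K=\sum_kt_k\zeta^k(u^k-u^{-k})$, so that

$$\mathcal M\bigl(\chi_k(x)\chi_l(y)\bigr)=t_k\,\delta_{kl},\qquad k,l\ge1.\tag{11}$$

Thus the form in Theorem 4 depends linearly on $t_1,\dots,t_{n-1}$, and we obtain the following.

**Corollary 1.** *The real symmetric Toeplitz matrices of order $n\ge2$ which are regular, that is, for which the orders $1,\dots,n$ are alternating, form an open convex cone. This cone is defined by one strict linear matrix inequality of size $n(n-1)/2$.*

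For a real, even, $2\pi$-periodic, integrable function $\varphi$, put

$$W_\varphi(\alpha,\beta)=\bigl(\varphi(\beta-\alpha)-\varphi(\beta+\alpha)\bigr)\sin\alpha\sin\beta=\tfrac12\bigl(\varphi(\theta)-\varphi(\theta')\bigr)(\cos\theta-\cos\theta'),$$

where $\theta=\beta-\alpha$ and $\theta'=\beta+\alpha$. This function is even in $\alpha$ and in $\beta$. Under $\mu$, the angles $\theta,\theta'$ are independent and uniformly distributed modulo $2\pi$.

If the $t_k$ are the Fourier coefficients of a real even $f\in L^1$, then

$$\mathcal M(A)=\int W_f\,A(2\cos\beta,2\cos\alpha)\,d\mu.\tag{12}$$

Indeed, for $f=2\cos k\theta$ we have $W_f=4\sin k\alpha\sin k\beta\sin\alpha\sin\beta$, and (12) reduces to (11). The general case follows by linearity and density.

**Theorem 5.** *In class (S), all orders are alternating if and only if*

$$t_k=\frac1\pi\int_0^\pi f(\theta)\cos k\theta\,d\theta+a-(-1)^kb,\qquad k\ge0,\tag{13}$$

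*where $a,b\ge0$ and $f\in L^1(0,\pi)$ is nonincreasing and not a.e. constant.*

*In particular, a real even symbol in $L^1$ has all orders alternating if and only if it agrees a.e. on $(0,\pi)$ with a nonconstant nonincreasing function.*

**Proof.** *Necessity.* By Lemma 2 and (4), $|t_m|\le t_1$ for all $m\ge1$. Hence $\Gamma(\zeta,2)=\zeta F'(\zeta)$ is analytic in $\mathbb D$. By (9) and Theorem 1, it is the Cauchy transform of a nonnegative measure on $[-2,2]$. Transferring this measure to $[0,\pi]$, we get

$$\sum_{k\ge1}kt_k\zeta^k=\int_{[0,\pi]}\frac{d\nu(\psi)}{\zeta+\zeta^{-1}-2\cos\psi}=\sum_{k\ge1}\zeta^k\int_{[0,\pi]}\frac{\sin k\psi}{\sin\psi}\,d\nu(\psi).$$

This is Robertson's representation of a typically real function [15]. Put $a=\nu\{0\}$, $b=\nu\{\pi\}$, and

$$f(\theta)=t_0-a+b+\int_{(0,\pi)}\frac{\pi\mathbf 1_{\{\theta<\psi\}}-\psi}{\sin\psi}\,d\nu(\psi),\qquad0<\theta<\pi.$$

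As a function of $\theta$, the integrand is nonincreasing and has mean zero. Its $L^1$ norm is $2\psi(\pi-\psi)/\sin\psi$, which is bounded in $\psi$. So $f$ is nonincreasing and integrable, and Fubini's theorem gives (13).

If $f$ were a constant $c$, then $T_4-cI$ would have rank at most $2$, and $c$ would be a multiple level.

*Sufficiency.* The functional $\mathcal M$ is linear in the sequence $(t_k)$. We have $W_f\ge0$, and $W_f>0$ on a set of positive measure. By (12), the contribution of $f$ to the form $\mathcal M(A^2)$ is positive definite. The sequences $1$ and $-(-1)^k$ are termwise limits of Fourier coefficients of even functions nonincreasing on $[0,\pi]$, so their contributions are positive semidefinite. Theorem 4 applies.

Finally, if the $t_k$ come from an integrable symbol, then $a=b=0$ by the Riemann–Lebesgue lemma, and the symbol is $f$. $\square$

For $a=b=0$, the sufficiency part is the result of Trench [17, 18].

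### 3.2 Real Triangular Case

**Theorem 6.** *In class (L), all orders are alternating if and only if the following conditions hold.*

*(i) $F$ converges near $0$ and extends meromorphically to $\mathbb D$.*

*(ii) For every $0<\rho<1$, the function $\theta\mapsto|F(\rho e^{\mathrm i\theta})|\in[0,\infty]$ is nonincreasing on $[0,\pi]$.*

*(iii) $F$ is not of the form $cq^*/q$ with $c\in\mathbb R$ and $0\ne q\in\mathbb R^m$ for some $m$.*

The functions excluded in (iii) are the rational ones with constant modulus on the unit circle.

**Proof.** *Necessity.* By Lemma 2 and (4),

$$|t_m|\le t_1\|T_m\|\le t_1\sum_{k<m}|t_k|.$$

Hence $\sum_{k\le m}|t_k|\le(1+t_1)^m$. So $F$ converges near $0$, and so does $\Gamma(\cdot,y)$ for every $y\in[-2,2]$. Therefore (10) holds for all these $y$.

For $y=2$ we have $\Gamma(\zeta,2)=\zeta F'(\zeta)/F(\zeta)$. By (10) and reflection, this function is analytic in the star-shaped domain

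$$\Omega=\{|\zeta|<\delta\}\cup(\mathbb D\setminus\mathbb R)$$

for some $\delta>0$. Integrating $F'/F$ and exponentiating extends $F$ to an analytic function without zeros in $\Omega$. For $0<\theta<\pi$,

$$\partial_\theta\log|F(\rho e^{\mathrm i\theta})|=-\operatorname{Im}\Gamma(\rho e^{\mathrm i\theta},2)\le0.$$

To obtain (i) and (ii), it remains to continue $F$ across the real axis. Take $u=e^{\mathrm i\alpha}$ with $\alpha=\pi/4$. Near $0$ we have

$$g(\zeta):=\frac{F(\zeta u)}{F(\zeta/u)}=\frac{2+K}{2-K},\qquad K=2\mathrm i\sin\alpha\;\Gamma(\zeta,2\cos\alpha).\tag{14}$$

By (10), $K$ extends to $\mathbb D_+$ with $\operatorname{Re}K\le0$. Hence $g$ extends analytically to $\mathbb D_+$.

The function $g(z/u)F(z/u^2)$ is analytic in the sector $\pi/2<\arg z<5\pi/4$ of $\mathbb D$. It equals $F(z)$ for small $z$, and hence on both sides of the negative axis. So $F$ is analytic across $(-1,0)$.

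Likewise, $g(wu)/F(wu^2)$ is analytic in the sector $-\pi/4<\arg w<\pi/2$ of $\mathbb D$, and it equals $1/F(w)$ off the real axis. So $1/F$ is analytic across $(0,1)$. This proves (i) and (ii).

If $Fq=cq^*$, then $c\ne0$, and $q$ gives an eigentriple with $r(q)=0$. This contradicts Lemma 2, so (iii) holds.

*Sufficiency.* Let $0<\alpha<\pi$ and $u=e^{\mathrm i\alpha}$, and define the meromorphic function $g$ as in (14). If $\zeta=\rho e^{\mathrm i\beta}\in\mathbb D_+$, then $\cos(\beta+\alpha)<\cos(\beta-\alpha)$. Since $|F(\rho e^{\mathrm i\theta})|$ is even in $\theta$, condition (ii) gives $|g|\le1$ in $\mathbb D_+$.

Thus $g$ is analytic in $\mathbb D_+$. It omits the value $-1$ there, by the maximum principle and because $g(0)=1$. Consequently $K=2(g-1)/(g+1)$ is analytic in $\mathbb D_+$ with $\operatorname{Re}K\le0$. This gives (10), and hence (9), for all $y\in(-2,2)$. By (8) and Theorem 3, $\omega(p)\ge0$ for every eigentriple.

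Suppose that $\omega(p)=0$ for an eigentriple $(p,\varepsilon,s)$ of order $m$. By (8) and continuity, $\mathcal M_y(A_p(\cdot,y)^2)=0$ for all $y\in(-2,2)$. The Cauchy–Schwarz inequality then gives

$$\mathcal M_y\bigl(A_p(\cdot,y)\chi_k\bigr)=0,\qquad k\ge1.$$

This says that $\zeta^k$ and $\zeta^{-k}$ have the same coefficient in $KA_p$. In (7), $C$ is balanced and $E=O(\zeta)$, so $E=0$. That is,

$$R(z)p^*(w)=p^*(z)R(w).$$

The left-hand side has degree less than $m$ in $w$, while the right-hand side is $O(w^m)$. Hence $R=0$ and $Fp=\varepsilon sp^*$, contrary to (iii). So all the numbers $\omega(p)$ are positive, and Lemma 2 applies. $\square$

Recall that $F$ is *outer* if it is analytic in $\mathbb D$ and $\log|F|$ is the Poisson integral of $\log|f|\in L^1$, where $f(\theta)=F(e^{\mathrm i\theta})$ denotes the radial limit. Every polynomial without zeros in $\mathbb D$ is outer.

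**Corollary 2.** *Let $F$ be an outer function in class (L). All orders are alternating if and only if $|f|$ agrees a.e. on $(0,\pi)$ with a nonconstant nonincreasing function.*

*If $|f|$ is continuous and strictly monotone on $[0,\pi]$, then for every $n$ the eigenvalues of $H_n(f)$ are*

$$(-1)^{j+1}|f(\xi_{j,n})|,\qquad0\le\xi_{1,n}<\dots<\xi_{n,n}\le\pi,$$

*and $\max_j|\xi_{j,n}-j\pi/n|\to0$.*

**Proof.** Necessity follows from (ii) by taking radial limits. A constant $|f|$ would give $F=1$, which (iii) excludes.

Conversely, let $h=\log|f|$ be nonincreasing on $(0,\pi)$, and let $P_\rho$ be the Poisson kernel. For $0<\theta<\pi$,

$$\partial_\theta\log|F(\rho e^{\mathrm i\theta})|=\frac1{2\pi}\int_0^\pi P_\rho'(\alpha)\bigl(h(\theta-\alpha)-h(\theta+\alpha)\bigr)\,d\alpha\le0.$$

So (ii) holds, and (iii) holds because $|f|$ is not constant.

Now let $|f|$ be continuous and strictly decreasing. The singular values lie in $[\min|f|,\max|f|]$: the upper bound is standard, and the lower bound follows from it because $T_n^{-1}$ is generated by the outer function $1/F$. Define $\xi_{j,n}$ by $|f(\xi_{j,n})|=s_j^{(n)}$. By the Avram–Parter theorem, the singular values are asymptotically distributed as $|f|$ (see [10]). Hence the ordered points $\xi_{j,n}$ are equidistributed in $[0,\pi]$, which gives the stated limit.

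If $|f|$ is increasing, apply this result to $F(-z)$. This substitution preserves the singular values and multiplies the eigenvalues of $H_n$ by $(-1)^{n-1}$. Reversing the list gives the claim. $\square$

The second assertion is the conclusion of [3, Conjecture 1] for these symbols.

The next corollary places total positivity within our classification. The equivalence of (a) and (c) is the theorem of Aissen, Schoenberg, Whitney and Edrei [1, 7], also found by Thoma [16]. Its difficult direction, (a) $\Rightarrow$ (c), follows here from Theorem 6, with no use of value distribution theory.

**Corollary 3.** *For $F\ne1$ in class (L), the following are equivalent.*

*(a) All minors of all the matrices $T_n$ are nonnegative.*

*(b) For every $\rho>0$, the series $F(\rho z)$ has all orders alternating.*

*(c) $F(z)=e^{\gamma z}\prod_i(1+a_iz)/\prod_i(1-b_iz)$, with $\gamma,a_i,b_i\ge0$ and $\sum_i(a_i+b_i)<\infty$.*

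**Proof.** (a) $\Rightarrow$ (b). Dilation is a positive diagonal similarity and preserves (a), so we may take $\rho=1$. The inequalities $0\le t_{k+1}\le t_1t_k$ show that $t_1>0$. The nonzero minors of order $k$ of $H_n$ have sign $(-1)^{k(k-1)/2}$. The entries of $H_n^2=T_n^{\mathsf T}T_n$ adjacent to the diagonal are at least $t_1$. Theorem 2 applies.

(b) $\Rightarrow$ (c). By Theorem 6, $F$ is meromorphic in $\mathbb C$, it has no zeros or poles off the real axis, and $\operatorname{Im}(zF'/F)\ge0$ in the upper half-plane. Theorem 1, with $x=1/z$, gives

$$\frac{F'(z)}{F(z)}=\int\frac{d\nu(\xi)}{1-\xi z}.$$

Since $F'/F$ is meromorphic, $\nu$ consists of a mass $\gamma$ at $0$ and of masses $\nu_i$ at isolated points $\xi_i\ne0$. The residues $-\nu_i/\xi_i$ are integers, and $\sum_i\nu_i<\infty$. Integration gives (c).

(c) $\Rightarrow$ (a). The series $1+az$ and $(1-bz)^{-1}$ satisfy (a) for $a,b\ge0$. Property (a) is preserved by products and by coefficientwise limits. $\square$

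### 3.3 Non-Monotone Symbols

We now assume that the $t_k$ are the Fourier coefficients of a symbol $f$. In (S) we require $f\in L^1$ and put $\varphi=f$. In (L) we require $F\in H^2$, that is, $\sum t_k^2<\infty$, and put $\varphi=|f|^2$. Define

$$\tau_\pm=\frac1{\pi^2}\operatorname{area}\bigl\{(\theta,\theta')\in[0,\pi]^2:\ \pm(\varphi(\theta)-\varphi(\theta'))(\cos\theta-\cos\theta')>0\bigr\}=\mu\{\pm W_\varphi>0\}.$$

The difference $\tau_+-\tau_-$ is Kendall's rank correlation between $\varphi(\theta)$ and $\cos\theta$. We have $\tau_-=0$ exactly when $\varphi$ agrees a.e. on $(0,\pi)$ with a nonincreasing function.

Let $N_n=n(n+1)/2$ be the number of pairs $(m,j)$ with $1\le j\le m\le n$.

**Theorem 7.** *Under these assumptions,*

$$\liminf_{n\to\infty}\frac{\#\{\text{wrong pairs }(m,j):m\le n\}}{N_n}\ge\frac{\tau_-}8.\tag{15}$$

*If, in addition, all levels of all orders are simple and $\varphi$ is not constant on any set of positive measure, then*

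$$\lim_{n\to\infty}\frac1{N_n}\sum_{m=1}^n\sum_{j=1}^m\varepsilon_j^{(m)}\bigl(S_{m+1}(j)-S_{m-1}(j-1)\bigr)=\tau_+-\tau_-.\tag{16}$$

**Proof.** *Step 1: the inertia of $\mathcal M$.* Let $\iota_\pm(n)$ be the positive and negative indices of the form $\mathcal M(A^2)$ on $\Pi_{n-1}$, a space of dimension $N_n$. We show that

$$\liminf_{n\to\infty}\iota_\pm(n)/N_n\ge\tau_\pm.\tag{17}$$

In (S), this follows from (12) and Lemma 3 with the first system, since $|J_n|/N_n\to1$.

In (L), let $\Sigma$ range over the real span of the orthonormal functions $\zeta^{-d}(u^e+u^{-e})/\sqrt2$, $(d,e)\in J_n$, where $\zeta=e^{\mathrm i\beta}$ and $u=e^{\mathrm i\alpha}$. Put

$$X=D\Sigma,\qquad Z=KX=(F(z)-F(w))\Sigma.$$

These series belong to $L^2(\mu)$. Let $A$ and $C$ be the unique balanced Laurent polynomials with $A-X=O(\zeta)$ and $C-Z=O(\zeta)$.

The series $X$ is invariant under $u\mapsto1/u$. Its monomials with nonpositive powers of $\zeta$ have the form $\zeta^{k-d}u^{\pm e\pm k}$ with $0\le k\le d$. Hence $A\in\Pi_{n-1}$.

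Both $A-X$ and $KA-C$ are $O(\zeta)$, so $\operatorname{CT}[\Delta(A-X)(KA-C)]=0$. Since also $\operatorname{CT}[\Delta AC]=0$, we obtain

$$2\mathcal M(A^2)=\operatorname{CT}[\Delta X(KA-C)]=\int\Delta\,(ZA-XC)\,d\mu.\tag{18}$$

Let $\dagger$ denote the substitution $\zeta\mapsto1/\zeta$ on $L^2(\mu)$. The maps $\Sigma\mapsto X$ and $\Sigma\mapsto Z$ have Hilbert–Schmidt norm $O(n)$. The differences $A-X-X^\dagger$ and $C-Z-Z^\dagger$ involve only the terms of $X$ and $Z$ with nonnegative powers of $\zeta$. As linear maps of $\Sigma$, they therefore have squared Hilbert–Schmidt norm

$$O\Bigl(n\sum_{d\le n}\sum_{k\ge d}t_k^2\Bigr)=o(n^2).$$

Since $|\Delta|\le4$, replacing $A,C$ by $X+X^\dagger,Z+Z^\dagger$ in (18) changes the quadratic form by $o(n^2)$ in trace norm.

On the torus $X^\dagger=\overline X$, because $X$ has real coefficients and is invariant under $u\mapsto1/u$. Up to the error just described, $\mathcal M(A^2)$ thus equals the real number

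$$\frac12\int\Delta\,(ZX^\dagger-XZ^\dagger)\,d\mu=\operatorname{Re}\int\Delta Z\overline X\,d\mu=\frac12\int\Delta\bigl(|F(z)|^2-|F(w)|^2\bigr)|\Sigma|^2d\mu=2\int W_\varphi|\Sigma|^2d\mu.$$

Pulling a form back by the linear map $\Sigma\mapsto A$ cannot increase its indices. So Lemma 3, with the second system, gives (17).

*Step 2: the signs of $\omega$.* By Theorem 3, the pairs with $m\le n$ and $\omega_j^{(m)}>0$ give a basis of a subspace of $\Pi_{n-1}$ on which the form is positive definite. Their number is at most $\iota_+(n)\le N_n-\iota_-(n)$. The same argument applies to the negative values. Hence, counting pairs with $m\le n$,

$$\#\{\omega_j^{(m)}\le0\}\ge\iota_-(n),\qquad\#\{\omega_j^{(m)}\ge0\}\ge\iota_+(n).\tag{19}$$

Under the additional assumptions, $\tau_++\tau_-=1$. By Lemma 1, no $\omega_j^{(m)}$ vanishes, and (6) holds for all pairs. Now (16) follows from (17) and (19).

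*Step 3: the wrong pairs.* Let $2\le j\le m-2$, and suppose that the following eight pairs are right:

$$(m-1,j-1),\ (m-1,j),\ (m-1,j+1),\quad(m,j),\ (m,j+1),\quad(m+1,j),\ (m+1,j+1),\ (m+1,j+2).$$

By (1) and Lemma 1(b), neither $s_j^{(m)}$ nor $s_{j+1}^{(m)}$ is a level of order $m\pm1$. By (6), the numbers $c_i=S_{m+1}(i)-S_{m-1}(i-1)$ equal $\pm1$ for $i=j,j+1$. On the other hand,

$$c_{j+1}-c_j=\varepsilon_{j+1}^{(m+1)}-\varepsilon_j^{(m-1)}=2(-1)^j.$$

Hence $c_j=(-1)^{j+1}$, and (6) gives $\omega_j^{(m)}>0$.

Each wrong pair belongs to at most eight such lists. Therefore the number of pairs with $m\le n$ and $\omega_j^{(m)}\le0$ is at most $3n$ plus eight times the number of wrong pairs of order at most $n+1$. Together with (17) and (19), this proves (15). $\square$

**Remark 1.** Theorems 5 and 7 and Corollary 2 give a dichotomy for real even symbols in $L^1$ and for outer $H^2$ symbols in class (L). Either no pair is wrong, or the wrong pairs have positive lower density. For a constant symbol, all pairs of order at least $2$ are wrong.

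**Remark 2.** The simplicity assumption in (16) holds at all but countably many points of the segment joining $f$ to $2\cos\theta$ in (S), or to $1+e^{\mathrm i\theta}$ in (L). Indeed, the discriminant of the characteristic polynomial of $T_m$, respectively of $T_mT_m^{\mathsf T}$, is a polynomial along this segment and is nonzero at that endpoint.

## 4 Examples

**Example 1 (small orders).** In class (S), Theorem 4 and (11) show that the orders up to $4$ are alternating exactly when

$$|t_2|<t_1,\qquad|t_3|<t_1,\qquad t_2^2(3t_1+t_3)<t_1(t_1+t_3)^2.$$

In class (L), the matrix of the form $\mathcal M(A^2)$ in the basis $1,x,y$ is

$$\begin{bmatrix}t_1&0&0\\0&t_1+t_1^3/4&t_2-t_1^2/2\\0&t_2-t_1^2/2&t_1\end{bmatrix}.$$

So the orders up to $3$ are alternating exactly when $t_1>0$ and $t_2^2<t_1^2(1+t_2)$.

**Example 2 (a non-monotone symbol).** For $f(\theta)=\cos\theta+\cos2\theta$, the test symbol of [3], the number $\tau_-$ is the probability that $\cos\theta+\cos\theta'<-1/2$, which is about $0.31$. By (15), the wrong pairs have positive lower density. Since $t_1=t_2$, the first failure occurs at order $3$.

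**Example 3 (beyond total positivity).** For every real $\gamma>0$, the series $(1-z)^{-\gamma}$ is outer, with decreasing boundary modulus. It generates the Grünwald–Letnikov matrices of fractional integration. By Corollary 2, their singular values are simple and the eigenvalues of their flipped versions alternate in sign, for every $n$.

The same holds for $(1+z)^\gamma$ and for $1+z+z^2/3$. By Corollary 3, total nonnegativity fails for the last series, which has non-real zeros, and for the first two when $\gamma$ is not an integer.

**Example 4 (the role of the hypotheses).** The series $F(z)=(1+2z)/(1+z/2)$ satisfies conditions (i) and (ii) of Theorem 6, because

$$\frac{zF'(z)}{F(z)}=\frac{3/2}{z+z^{-1}+5/2}.$$

It violates (iii), and it has a double singular value at order $3$.

The series $F(z)=(1+z)(1-2z)/(1-z/2)$ has the strictly decreasing boundary modulus $4\cos(\theta/2)$, but $t_1=-1/2$. So the order $2$ is not alternating, and the outer hypothesis cannot be dropped from Corollary 2.

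## 5 Conclusions

We have determined when the signs of a flipped Toeplitz matrix alternate exactly, for all real symmetric sequences and all real lower triangular sequences with unit diagonal. In these two classes:

- alternation at the orders $1,\dots,n$ is equivalent to the positive definiteness of an explicit bivariate moment matrix of size $n(n-1)/2$;
- in the symmetric class, alternation at all orders is equivalent to the representation (13), with a nonconstant nonincreasing symbol;
- in the triangular class, it is equivalent to conditions (i)–(iii) of Theorem 6, and alternation for all dilations characterizes the nonconstant totally nonnegative series;
- for $L^1$ and $H^2$ symbols respectively, the lower density of wrong pairs is at least $\tau_-/8$.

Two problems remain open. The first is the classification for matrices which are neither symmetric nor triangular. There $r'(p)$ is no longer determined by $r(p)$, and our argument does not apply. The second is whether the wrong pairs have a density, and how to compute it from the symbol.
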